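\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\logit}{logit}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}

\begin{document}

\title{Serial Offenses, Standards of Proof, and the Limits of Deterrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We determine how much deterrence is possible in the model of Pei and Strulovici (2020) when the number $n$ of witnesses grows and the share of behavioral witnesses is fixed and positive. Our lower bounds cover all monotone conviction rules, all punishments, and all equilibria. (i) If each conviction must meet a standard of proof $\pi^*$, as it does under both rules that Pei and Strulovici compare, the probability of offense is at least $\pi^*-o(1)$. (ii) If the standard need only hold on average across convictions, the answer depends on whether the cost of retaliation exceeds an explicit threshold. Above the threshold, the same bound applies. Below it, the least probability of offense is asymptotic to an explicit constant times $1/\sqrt{n\log n}$. This value is attained in an equilibrium of a quota rule whose punishment barely exceeds the gain from all $n$ offenses. (iii) Under either standard, holding the probability of offense a fixed amount below $\pi^*$ makes the expected number of offenses diverge.

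\medskip
\noindent\textbf{Keywords:} deterrence, standard of proof, pivotality, serial offenders, level-one inequality.\\
\textbf{JEL Codes:} D82, D83, K42.

\section{Introduction}

When many people are in a position to report misconduct, their testimony would seem to settle the question of guilt. Suppose that an official deals with $1{,}000$ people. Each accuses him with probability $0.8$ if he has wronged that person, and with probability $0.025$ otherwise. An innocent official faces about $25$ accusations, and one who has wronged everybody faces about $800$. Convicting at $400$ accusations separates the two almost perfectly.

This rule, however, allows $300$ offenses to be committed at almost no risk. To deter the \emph{first} offense, the verdict must respond to one extra accusation against an otherwise innocent person. The accusation rates are not given, either. A witness who fears retaliation after an acquittal speaks up only if her report has a fair chance of preventing one.

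Pei and Strulovici (2020, henceforth PS) model both incentives. They compare two ways of applying a standard of proof $\pi^*$. The \emph{Aggregate Probabilities Principle} (APP) applies it to the event that some offense took place, and the \emph{Distinct Probabilities Principle} (DPP) applies it to each offense separately. With several witnesses and a severe punishment, PS find that APP leaves the probability of offense close to $\pi^*$. They offer two remedies. One is DPP, under which that probability vanishes if one first removes the behavioral witnesses, who report at random, and then increases the punishment. The other, established for two witnesses, is an intermediate punishment that makes offenses complements.

This paper asks how far these or any other remedies can go. We fix the share of behavioral witnesses at any positive level and let the number $n$ of witnesses grow. The punishment and the monotone rule that maps accusations into verdicts are arbitrary and may depend on $n$. No symmetry is imposed.

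Theorem \ref{T1} concerns rules that convict only when the posterior probability of guilt is at least $\pi^*$. For large $n$, every equilibrium of every such rule has a probability of offense of at least $\pi^*-(\log n)^8/n$. Neither DPP nor leniency, nor the two combined, improves on APP with a severe punishment by more than a vanishing amount.

Theorem \ref{T2}, our main result, considers a planner who commits to a rule and must only ensure that a fraction $\pi^*$ of those convicted are guilty. There is an explicit threshold $\bar c$ for the cost of retaliation. Above $\bar c$, commitment is of no help for large $n$. Below $\bar c$, the least probability of offense is
\[
(1+o(1))\,\frac{\pi^*}{1-\pi^*}\cdot\frac{K}{\sqrt{n\log n}},
\]
where $K$ is an explicit constant. We construct an equilibrium that attains this value. We also show that every way of attaining it has the same two features: nearly all offenders commit all $n$ offenses, and the punishment exceeds their gain by $(K+o(1))\sqrt{n/\log n}$.

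Theorem \ref{T3} gives the price of this improvement. Under either standard, holding the probability of offense a fixed amount below $\pi^*$ entails an expected number of offenses of order at least $\sqrt{n/\log n}$. The APP equilibrium of PS has fewer than $\pi^*$ offenses in expectation. It is therefore asymptotically optimal for a planner who counts offenses.

These results have a common source. A victim's willingness to accuse depends on her probability of being pivotal \emph{relative to} the probability of acquittal. An entropy inequality shows that many witnesses can be this influential at once only if acquittal is almost exponentially unlikely. But an offender who is nearly sure to be convicted has no reason to spare anyone. Hence substantial deterrence requires serial offenders.

\paragraph{Related Literature:} The model and the benchmark in Proposition \ref{P1} are due to PS; for the legal debate, see Harel and Porat (2009). The idea that all-or-nothing offending strengthens testimony comes from Proposition 3 of PS. Their Theorem 3 compares symmetric APP equilibria for two given numbers of witnesses when the punishment is large enough.

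The closest work on optimal rules is a revision of that paper (Pei and Strulovici 2021), later circulated under a new title (Pei and Strulovici 2024). It minimizes the expected number of offenses subject to a cap on the fraction of wrongful convictions, with a large punishment, and finds that APP or DPP attains the optimum. We take that constraint from them. We optimize over the punishment as well as the rule, and our bounds are uniform in both as $n$ grows. This matters because the optimum in Theorem \ref{T2} lies in a narrow band of punishments next to the offender's total gain. To our knowledge, the threshold $\bar c$, the rate, and its constant are new.

Second, bounds on the average influence of many agents appear in Fudenberg, Levine, and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). We need a bound relative to the probability of a rare verdict. This is the level-one inequality of Talagrand (1996) and Chang (2002), for which we use the entropy proof of Impagliazzo, Moore, and Russell (2014).

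Third, the offender in this model faces a multitask incentive scheme. That cutoff schemes can make the deviation on all tasks the binding one is known from Bond and Gomes (2009), and the loss of marginal deterrence at the maximal penalty goes back to Stigler (1970). Here the signals come from strategic witnesses, whose incentives determine both $\bar c$ and $K$.

\section{Model}

\paragraph{Overview:} We use the game in Sections 3 and 5 of PS, in which the principal benefits from offenses and each agent cares only about the offense that she observes. Our one departure is to treat the conviction rule and the punishment as objects of choice.

\subsection{Baseline Model}

A principal chooses a set $S\subseteq N=\{1,\dots,n\}$ of victims. Agent $i$ observes $\theta_i=\mathbf 1\{i\in S\}$ and a private shock $\omega_i$. The agents then simultaneously choose whether to accuse ($a_i=1$) or not ($a_i=0$). The principal is convicted ($s=1$) with probability $q(\ba)$.

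Each agent is strategic with probability $\delta\in(0,1)$. Otherwise she is behavioral and accuses with probability $\alpha\in(0,1)$. Shocks are normal with cdf $\Phi$, and all types and shocks are independent. Let
\[
\varepsilon=(1-\delta)\alpha,\qquad \Psi(\omega)=\varepsilon+\delta\Phi(\omega).
\]
Thus $\Psi(\omega)$ is the accusation rate of an agent whose strategic type uses cutoff $\omega$. It lies in $[\varepsilon,\varepsilon+\delta]\subset(0,1)$.

\paragraph{Payoffs:} The principal receives $|S|-sL$, where $L>0$ is the punishment. A strategic agent receives $(1-s)(\omega_i-b\theta_i-ca_i)$, where $b>0$ measures her wish to see an offense punished and $c>0$ is the cost of retaliation.

\paragraph{Solution Concept:} A \emph{rule} is a nondecreasing function $q:\{0,1\}^n\to[0,1]$ that depends on each of its arguments. This is Refinement 2 of PS. The rules that we construct also satisfy their Refinement 1, $q(0,\dots,0)=0$.

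An \emph{outcome} consists of a punishment, a rule, a distribution $p$ over $S$, and reporting strategies, such that the principal and the strategic agents best respond. Beliefs follow Bayes' rule where possible. If a value of $\theta_i$ has probability zero, agent $i$ may hold any belief about $S$ consistent with it. Comparing her two payoffs shows that a strategic agent accuses when $\omega_i$ is below
\begin{equation}\label{cut}
b\theta_i-c\,\frac{\E[1-q(1,\ba_{-i})\mid\theta_i]}{\E[q(1,\ba_{-i})-q(0,\ba_{-i})\mid\theta_i]}.
\end{equation}
The denominator is positive because all report profiles have positive probability. We denote this cutoff by $\omega_i^*$ when $\theta_i=1$ and by $\omega_i^{**}$ when $\theta_i=0$. We write $F(S)$ for the probability of conviction given $S$, and
\[
\pi=\Pr(S\ne\emptyset),\qquad m=\E|S|
\]
for the probability of offense and the expected number of offenses.

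\paragraph{Standards of Proof:} Fix $\pi^*\in(0,1)$ and let $l^*=\pi^*/(1-\pi^*)$. An outcome meets the \emph{case-by-case standard} if
\begin{equation}\label{CS}
\Pr(S\neq\emptyset\mid\ba)\ge\pi^*\quad\text{whenever } q(\ba)>0.
\end{equation}
It meets the \emph{average standard} if
\begin{equation}\label{AS}
\Pr(S\neq\emptyset\mid s=1)\ge\pi^*.
\end{equation}
The first condition implies the second. APP convicts when $\Pr(S\ne\emptyset\mid\ba)$ exceeds $\pi^*$ and acquits when it is below $\pi^*$. DPP does the same with $\max_i\Pr(\theta_i=1\mid\ba)$, which is no larger. Every equilibrium of PS, under either principle, is therefore an outcome that meets (\ref{CS}).

\subsection{Discussion of the Assumptions}

\paragraph{Order of Limits:} The parameters $b,c,\delta,\alpha,\Phi,\pi^*$ are fixed throughout. The symbols $C$ and $\kappa$ denote positive constants that depend only on them and may change from line to line. The phrase ``for large $n$'' and the symbol $o(1)$ are uniform over outcomes. Theorem 2 and Proposition 5 of PS fix $n$ and let $\delta\to1$. Our results do not contradict theirs; they show that the convergence cannot be uniform in $n$.

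\paragraph{Equilibrium Selection:} We let the planner choose among equilibria. The lower bounds thus apply to every equilibrium that meets the relevant standard. The constructions exhibit one equilibrium and make no claim of uniqueness.

\section{Main Results}

\subsection{Benchmark: Severe Punishment}

We start from the equilibrium in Proposition 4 of PS. Appendix E gives a short verification.

\begin{Proposition}[Pei and Strulovici]\label{P1}
For every $n\ge2$, there is an outcome in which the rule obeys APP, conviction requires $n$ accusations, the principal commits at most one offense, and $m=\pi<\pi^*$.
\end{Proposition}

We call an outcome \emph{deterrent} if it meets the average standard and
\[
\pi<\pi^*-\eta_n,\qquad\text{where }\eta_n=(\log n)^8/n.
\]
This asks for very little. Even so, it largely determines how the principal behaves.

\begin{Proposition}\label{P2}
For large $n$, every deterrent outcome has the following properties.
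\begin{enumerate}
\item \textbf{Serial Offenders:} $p(N)>0$, and there is a set $B$ of at most $C(\log n)^5$ agents such that
\[
\Pr(S\ne N\text{ and }S\not\subseteq B)\le e^{-\kappa n/\log n}.
\]
\item \textbf{Near-Certain Conviction:} $1-F(N)\le e^{-\kappa n/\log n}$ and $L=n+LF(\emptyset)+o(1)$.
\item \textbf{Punishment of the Innocent:} $LF(\emptyset)\ge\kappa\sqrt{n/\log n}$.
\end{enumerate}
\end{Proposition}

The proof is in Appendices A and B. It has three steps.

\paragraph{Step 1: Victims Must Be Influential} Abstaining is optimal in a deterrent outcome, so each offense must raise its victim's accusation rate by at least $1/L$. We show that $L$ is at most polynomial in $n$. By (\ref{cut}) and the normal tail, a victim's chance of being pivotal must then be at least $\kappa/\sqrt{\log n}$ times the chance of acquittal.

\paragraph{Step 2: Influence Is Scarce} The squares of these ratios sum to at most a constant times the logarithm of the inverse acquittal probability. Nearly all agents can be influential only if that probability is at most $e^{-\kappa n/\log n}$.

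\paragraph{Step 3: Restraint Leaves a Chance of Acquittal} A principal who spares someone must be acquitted with probability at least $1/L$, or he would commit all $n$ offenses. On average, such principals do not give their victims enough influence, unless they target a few agents to whom the rule gives unusual weight. These agents form $B$. Their reports carry so little information that offenses against them alone cannot make an outcome deterrent.

\subsection{Many Witnesses: Meeting the Standard Case by Case}

\begin{Theorem}\label{T1}
For large $n$, every outcome that meets the case-by-case standard satisfies
\[
\pi\ge\pi^*-\frac{(\log n)^8}{n}.
\]
In particular, this holds in every equilibrium under APP or DPP, for every punishment.
\end{Theorem}

The proof is in Appendix B. By Proposition \ref{P1}, the limit $\pi^*$ cannot be raised.

The obstacle is not a shortage of information. In a deterrent outcome, the reports would identify a serial offender almost without error. For that very reason, the profiles that an innocent principal generates do not suggest serial offending, and they say very little about offenses within $B$. Yet some of them must lead to conviction, by Statement 3 of Proposition \ref{P2}. A judge can convict on these profiles only if the prior is already close to $\pi^*$.

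\subsection{Many Witnesses: Meeting the Standard on Average}

Let $\pi_n$ be the infimum of $\pi$ over outcomes with $n$ agents that meet the average standard. Define
\begin{equation}\label{g}
g(\omega)=\frac{b-\omega}{c}-\frac{\varepsilon(1-\Psi(\omega))}{\Psi(\omega)-\varepsilon},
\qquad
\bar c=\max_{\omega\le b}\frac{(b-\omega)(\Psi(\omega)-\varepsilon)}{\varepsilon(1-\Psi(\omega))}.
\end{equation}
We have $g(\omega)=(b-\omega)/c+\varepsilon-\varepsilon(1-\varepsilon)/(\delta\Phi(\omega))$. Since $\Phi$ is log-concave, $1/\Phi$ is convex and $g$ is concave. Moreover, $g$ is negative on $[b,\infty)$ and tends to $-\infty$ at both ends of the real line.

If $c>\bar c$, then $g$ is negative everywhere. If $c<\bar c$, then $g$ has two zeros. In that case let $\hat\omega<b$ be the larger one, so that $g'(\hat\omega)<0$, and set
\begin{equation}\label{K}
\hat\Delta=\delta\Phi(\hat\omega),\qquad K=\frac{\sqrt{\varepsilon(1-\varepsilon)}}{\hat\Delta}.
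\end{equation}

\begin{Theorem}\label{T2}
\leavevmode
\begin{enumerate}
\item \textbf{High Retaliation Cost:} If $c>\bar c$, then $\pi^*-\eta_n\le\pi_n<\pi^*$ for large $n$.
\item \textbf{Low Retaliation Cost:} If $c<\bar c$, then
\[
\pi_n=(1+o(1))\,\frac{l^*K}{\sqrt{n\log n}}.
\]
This value is attained asymptotically by outcomes in which $S\in\{\emptyset,N\}$ and the principal is convicted exactly when the number of accusations reaches a quota
\[
t=n\varepsilon+(1+o(1))\sqrt{\varepsilon(1-\varepsilon)\,n\log n}.
\]
\item \textbf{Optimal Punishment:} If $c<\bar c$, every sequence of outcomes that meets the average standard and has $\pi/\pi_n\to1$ satisfies
\[
L=n+(K+o(1))\sqrt{n/\log n}\qquad\text{and}\qquad\Pr(S=N\mid S\ne\emptyset)\to1.
\]
\end{enumerate}
\end{Theorem}

Appendix C proves the lower bounds and Appendix D gives the construction. The threshold $\bar c$ diverges as $\delta\to1$, so for any given $c$ the second case applies when behavioral agents are rare enough. For example, with standard normal shocks, $\delta=0.95$, $\alpha=1/2$, and $b=1$, we have $\bar c\approx42.5$; taking $c=10$ gives $K\approx0.2$.

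\paragraph{Where the Threshold Comes From:} Consider a quota just above $n\varepsilon$. A victim believes that all others are victims too, and that they accuse at some rate $\psi>\varepsilon$. She considers acquittal very unlikely. Her decision, however, depends only on \emph{how} it would occur. Conditional on acquittal, the shortfall from the quota is approximately geometric. The ratio in (\ref{cut}) converges to $\varepsilon(1-\psi)/(\psi-\varepsilon)$, so her cutoff must approximately solve $g(\omega)=0$. When $c>\bar c$, there is no solution. The main work in Appendix C is to show that no asymmetric or randomized rule can raise victims' average cutoff above $\hat\omega+o(1)$.

\paragraph{Where the Rate Comes From:} The punishment is close to $n$. To deter a lone offense, each agent must then be pivotal for an innocent principal with probability about $1/(n\hat\Delta)$ or more. The cheapest way to provide this influence is to convict in the upper tail of the accusation count. That tail has probability about $K/\sqrt{n\log n}$. The average standard then requires $l^*$ guilty convicts for each innocent one.

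\paragraph{Remark:} The optimal quota rule relies heavily on commitment. After exactly $t$ accusations, the posterior probability of guilt is exponentially small, and the principal is convicted nonetheless. Theorem \ref{T1} shows that some conviction below the standard is unavoidable.

\section{Welfare Implications}

PS observe, with two witnesses, that a lenient punishment produces fewer offenders who each commit more offenses. With many witnesses this tradeoff becomes extreme, and it applies to all rules.

\begin{Theorem}\label{T3}
Consider outcomes that meet the average standard.
\begin{enumerate}
\item \textbf{Fewer Offenders, More Offenses:} Fix $\eta>0$. For large $n$, every such outcome with $\pi\le\pi^*-\eta$ has $m\ge\kappa\eta\sqrt{n/\log n}$. If $c<\bar c$, it has
\[
m\ge(l^*K-o(1))\sqrt{n/\log n},
\]
where the $o(1)$ term may depend on $\eta$. The outcomes in Statement 2 of Theorem \ref{T2} attain this bound.
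\item \textbf{Fewest Offenses:} For every $c$, the infimum of $m$ converges to $\pi^*$. The APP outcomes of Proposition \ref{P1} attain this limit.
\end{enumerate}
\end{Theorem}

The proof is in Appendix E. When $c<\bar c$, the planner's asymptotic choice among pairs $(\pi,m)$ is thus between
\[
(\pi^*,\ \pi^*)\qquad\text{and}\qquad\Big(\frac{l^*K}{\sqrt{n\log n}},\ l^*K\sqrt{\frac{n}{\log n}}\Big).
\]
No compromise is available. Lowering the probability of offense by one percentage point already requires, to first order, as many offenses as lowering it to its minimum.

\section{Extensions \& Robustness}

\paragraph{Virtuous Principals:} Suppose, as in Section 4 of PS, that the principal benefits from offenses only with probability $\pi^o>0$. If $\pi<\pi^o$, then $\emptyset$ is a best reply for the type who benefits. Hence $F(S)>F(\emptyset)$ for all $S\neq\emptyset$, the other type abstains, and the overall distribution of $S$ defines an outcome of the baseline model. Theorem \ref{T1} therefore holds with the bound $\min\{\pi^o,\pi^*-\eta_n\}$. Statements 2 and 3 of Theorem \ref{T2} are unchanged, since our construction has $\pi\to0$.

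\paragraph{Interdependent Preferences:} The proofs of Proposition \ref{P2} and Theorem \ref{T1} use the agents' incentives only through the upper bound on $\omega_i^*$ in (\ref{cut}). Both results remain true if $b\theta_i$ is replaced by any function of $S$ that is bounded uniformly in $n$.

\section{Concluding Remarks}

\paragraph{Many Witnesses and Deterrence:} A large pool of witnesses can distinguish innocence from serial offending almost perfectly. Deterrence requires more than that, because the first offense must be costly too. When some reports are random, the price is either a probability of offense near the standard of proof, or serial offenders together with convictions that the evidence does not support.

\paragraph{Scope:} Our results are asymptotic, and we have not tried to optimize the power of the logarithm in Theorem \ref{T1}. They concern binary reports and a single punishment level. At $c=\bar c$, Proposition \ref{P2} and inequality (\ref{mlow}) below give $\pi_n\ge\kappa/\sqrt{n\log n}$, but we do not determine the order of $\pi_n$.

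\appendix

\section{Preliminary Bounds}

Fix an outcome. Let $x_i=\Psi(\omega_i^*)$, $y_i=\Psi(\omega_i^{**})$, and $\Delta_i=x_i-y_i$. Given $S$, reports follow the product distribution $P_S$ in which agent $i$ accuses with probability $\psi_i=x_i$ if $i\in S$ and $\psi_i=y_i$ otherwise. Write $\E_S$ for its expectation, and let
\[
H(S)=1-F(S),\qquad D_i(S)=\E_S[q(1,\ba_{-i})-q(0,\ba_{-i})].
\]
We abbreviate $F_0=F(\emptyset)$ and $H_0=H(\emptyset)$. Independence gives
\begin{align}
F(S\cup\{i\})-F(S\setminus\{i\})&=\Delta_iD_i(S),\label{id1}\\
\E_S[(a_i-\psi_i)q]&=\psi_i(1-\psi_i)D_i(S),\label{id2}\\
\E_S[1-q(1,\ba_{-i})]&=H(S)-(1-\psi_i)D_i(S).\label{id3}
\end{align}
It also gives $F(S)\ge\psi_iD_i(S)$. By (\ref{id3}), $D_i(S)\le CH(S)$. Whenever the denominators are positive, define
\[
r_i=\frac{\sum_{S\ni i}p(S)D_i(S)}{\sum_{S\ni i}p(S)H(S)},\qquad
r_i^0=\frac{\sum_{S\not\ni i}p(S)D_i(S)}{\sum_{S\not\ni i}p(S)H(S)}.
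\]
Both ratios are at most $C$. By (\ref{cut}) and (\ref{id3}),
\begin{equation}\label{cut2}
\omega_i^*=b+c(1-x_i)-\frac{c}{r_i},\qquad \omega_i^{**}=c(1-y_i)-\frac{c}{r_i^0}.
\end{equation}
Since $\Phi(b+c-c/r)/r$ is bounded on $r>0$, it follows that
\begin{equation}\label{lin}
x_i-\varepsilon\le Cr_i,\qquad y_i-\varepsilon\le Cr_i^0.
\end{equation}

The first lemma is the level-one inequality for biased coordinates, with the proof of Impagliazzo, Moore, and Russell (2014).

\begin{Lemma}\label{L1}
For every $S$ and $f\in\{q,1-q\}$,
\[
\sum_i D_i(S)^2\le C\,(\E_Sf)^2\log(1/\E_Sf).
\]
\end{Lemma}
\begin{proof}
Let $Q=fP_S/\E_Sf$. Since $f\le1$, the relative entropy of $Q$ with respect to $P_S$ is at most $\log(1/\E_Sf)$. Since $P_S$ is a product, it is at least the sum of the relative entropies of the marginals. By Pinsker's inequality, this sum is at least $2\sum_i(Q(a_i=1)-\psi_i)^2$. By (\ref{id2}), $|Q(a_i=1)-\psi_i|=\psi_i(1-\psi_i)D_i(S)/\E_Sf$, and $\psi_i(1-\psi_i)\ge\kappa$.
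\end{proof}

In the rest of Appendices A to C, the outcome is deterrent and $n$ is large. Call $S$ \emph{active} if $p(S)>0$. The empty set is active, with $p(\emptyset)\ge1-\pi^*$. Let $U=LH_0$. The principal's optimality implies
\begin{equation}\label{U}
U>n,\qquad LH(S)=U-|S|\quad\text{for every active }S,
\end{equation}
where the inequality comes from comparing $\emptyset$ with $N$. By (\ref{id1}), it also implies
\begin{equation}\label{IC}
L\Delta_iD_i(\emptyset)\ge1\ \text{ for all }i,\qquad L\Delta_iD_i(S)\le1\ \text{ if $S$ is active and }i\in S.
\end{equation}
In particular, $\Delta_i\ge1/L>0$. Hence $P_S(\ba)\le P_\emptyset(\ba)\prod_{i\in S}(x_i/y_i)$, and
\begin{equation}\label{LR}
F(S)\le F_0\exp\Big(\sum_{i\in S}\Delta_i/\varepsilon\Big).
\end{equation}
The average standard reads
\begin{equation}\label{AS2}
\sum_{S\neq\emptyset}p(S)F(S)\ge l^*(1-\pi)F_0.
\end{equation}
Deterrence means that
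\begin{equation}\label{gap}
l^*(1-\pi)-\pi=\frac{\pi^*-\pi}{1-\pi^*}>\eta_n.
\end{equation}
Substituting $F(S)=F_0+|S|/L$ into (\ref{AS2}) gives
\begin{equation}\label{mlow}
n\pi\ge m\ge LF_0\,\frac{\pi^*-\pi}{1-\pi^*}.
\end{equation}

\begin{Lemma}\label{L2}
\leavevmode
\begin{enumerate}
\item $H_0\ge1/n$, $L\le n^5$, and $F_0\ge\varepsilon n^{-5}$.
\item $LF_0\ge\kappa\sqrt{n/\log n}$.
\item $-C\sqrt{\log n}\le\omega_i^*\le b$ for all $i$. There is a constant $\kappa_0>0$ such that $r_i\ge\rho\equiv\kappa_0/\sqrt{\log n}$ whenever $i$ belongs to an active set.
\item If $S\neq N$ is active, then $H(S)\ge n^{-5}$ and
\[
\sum_iD_i(S)^2\le CH(S)^2\log n,\qquad\sum_iD_i(S)\le CH(S)\sqrt{n\log n}.
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
\emph{Statement 1.} By (\ref{AS2}), $\pi\ge l^*(1-\pi)F_0$. Hence
\[
H_0\ge\frac{\pi^*-\pi}{\pi^*(1-\pi)}\ge\eta_n\ge\frac1n.
\]
Suppose that $L>n^5$, so that $U>n^4$. Let $i$ belong to an active set. By (\ref{U}) and (\ref{IC}), $r_i\le1/(\Delta_i(U-n))$. By (\ref{lin}), $\Delta_i\le Cr_i$. Therefore $\Delta_i\le C/n^2$, and (\ref{LR}) gives $F(S)\le(1+C/n)F_0$ for every active $S$. This contradicts (\ref{AS2}) and (\ref{gap}). So $L\le n^5$. Finally, (\ref{IC}) gives $D_i(\emptyset)\ge1/L$, whence $F_0\ge\varepsilon/L$.

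\emph{Statement 2.} Lemma \ref{L1} with $f=q$ gives $n/L^2\le CF_0^2\log(1/F_0)\le CF_0^2\log n$.

\emph{Statement 3.} The bound $\omega_i^*\le b$ follows from (\ref{cut}). The lower bound follows from $\Phi(\omega_i^*)\ge\Delta_i\ge n^{-5}$ and the normal tail. Equation (\ref{cut2}) then gives $1/r_i\le C\sqrt{\log n}$.

\emph{Statement 4.} By (\ref{U}), $H(S)\ge1/L\ge n^{-5}$. Apply Lemma \ref{L1} with $f=1-q$, and then the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs of Proposition 2 and Theorem 1}

Let
\[
M=(\log n)^2,\qquad B=\{i:\Delta_i<M/U\},\qquad G=N\setminus B.
\]
Write $h=H(N)$ and $d_i=D_i(N)/h$, so that $d_i\le C$.

\subsection{Proof of Proposition 2}

\paragraph{The Exceptional Agents:} If $i\in B$, then (\ref{IC}) gives $D_i(\emptyset)>H_0/M$. Statement 4 of Lemma \ref{L2}, applied to $S=\emptyset$, yields $|B|\le CM^2\log n=C(\log n)^5$. By (\ref{LR}) and $U>n$,
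\begin{equation}\label{FB}
F(S)\le\Big(1+\frac{C(\log n)^7}{n}\Big)F_0\quad\text{for every }S\subseteq B.
\end{equation}
For later use, $F_0\ge\varepsilon D_i(\emptyset)$ also shows that
\begin{equation}\label{Bne}
B\neq\emptyset\quad\Longrightarrow\quad LF_0\ge\varepsilon n/M.
\end{equation}

\paragraph{Influence When Someone Is Spared:} We claim that every active $S\ne N$ satisfies
\begin{equation}\label{dilute}
\sum_{i\in S\cap G}D_i(S)\le\frac2M\,|S\cap G|\,H(S).
\end{equation}
If $|S|\le n/2$, then $H(S)\ge U/(2L)$ by (\ref{U}). For $i\in S\cap G$, (\ref{IC}) gives $D_i(S)\le U/(LM)\le2H(S)/M$. If $|S|>n/2$, then $|S\cap G|\ge n/4$, and the claim follows from Statement 4 of Lemma \ref{L2}.

\paragraph{Adding Up the Victims' Incentives:} For $i\in G$, let
\[
W_i=\sum_{S\ni i,\,S\ne N}p(S)H(S),\qquad Z_i=\sum_{S\ni i,\,S\neq N}p(S)D_i(S).
\]
Let $W$ and $Z$ be their sums over $G$. By (\ref{dilute}), $Z\le2W/M\le\rho W/2$. By Statement 3 of Lemma \ref{L2},
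\[
\rho\,\big(W_i+p(N)h\big)\le Z_i+p(N)h\,d_i.
\]
This also holds if $i$ belongs to no active set, since both sides are then zero. Summing over $G$ gives
\begin{equation}\label{key}
\frac\rho2\,W+\rho\,|G|\,p(N)h\le p(N)h\sum_{i\in G}d_i.
\end{equation}

If $p(N)=0$, then $W=0$, so every active set lies in $B$. Then (\ref{FB}) contradicts (\ref{AS2}) and (\ref{gap}). Hence $p(N)>0$.

Inequality (\ref{key}) now gives $\sum_{i\in G}d_i\ge\rho|G|$, and so $\sum_id_i^2\ge\rho^2|G|\ge\kappa n/\log n$. By Lemma \ref{L1},
\begin{equation}\label{hsmall}
h\le e^{-\kappa n/\log n}.
\end{equation}
Since $N$ is active, $L=n+LF_0+Lh$, and $Lh=o(1)$ because $L\le n^5$. This proves Statement 2.

Inequality (\ref{key}) also gives
\begin{equation}\label{W}
W\le Cn\,p(N)h/\rho.
\end{equation}
Each active $S\neq N$ that is not contained in $B$ contributes at least $p(S)n^{-5}$ to $W$. With (\ref{hsmall}), this completes Statement 1. Statement 3 is part of Lemma \ref{L2}. \qed

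\subsection{Two Further Estimates}

Let $\lambda_i=\logit x_i-\logit y_i$, so that $0<\lambda_i\le C\Delta_i$, and let
\[
\Lambda(\ba)=\log\frac{P_N(\ba)}{P_\emptyset(\ba)}=\sum_i\lambda_ia_i+\text{constant}.
\]
Let $Q_\emptyset=(1-q)P_\emptyset/H_0$ and $Q_N=(1-q)P_N/h$ be the distributions of reports conditional on acquittal. By (\ref{id2}),
\begin{equation}\label{marg}
Q_\emptyset(a_i=1)=y_i-y_i(1-y_i)\frac{D_i(\emptyset)}{H_0},\qquad Q_N(a_i=1)=x_i-x_i(1-x_i)d_i.
\end{equation}

\begin{Lemma}\label{L3}
We have $\sum_i\Delta_i^2\ge\kappa n/\log n$ and $\sum_i\max\{r_i-d_i,0\}\le Cn/(\log n)^{3/2}$.
\end{Lemma}
\begin{proof}
Let $V=\sum_i\Delta_i^2$. All accusation rates are bounded away from $0$ and $1$, so $\E_\emptyset\Lambda\ge-CV$. By (\ref{marg}), Cauchy--Schwarz, and Statement 4 of Lemma \ref{L2},
\[
\E_{Q_\emptyset}\Lambda\ge-CV-C\sqrt{V\log n}.
\]
Jensen's inequality gives $h/H_0=\E_{Q_\emptyset}e^{\Lambda}\ge\exp(\E_{Q_\emptyset}\Lambda)$. Using (\ref{hsmall}) and $H_0\ge1/n$, we obtain
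\[
\kappa n/\log n\le\log n+CV+C\sqrt{V\log n},
\]
which proves the first claim.

For $i\in G$,
\[
r_i=\frac{Z_i+p(N)hd_i}{W_i+p(N)h}\le d_i+\frac{Z_i}{p(N)h}.
\]
By (\ref{W}) and $Z\le2W/M$, the last terms sum to at most $Cn/(M\rho)\le Cn/(\log n)^{3/2}$. The agents in $B$ contribute at most $C|B|$.
\end{proof}

\subsection{Proof of Theorem 1}

Suppose that an outcome meets (\ref{CS}) and has $\pi<\pi^*-\eta_n$. It is then deterrent. Whenever $q(\ba)>0$, (\ref{CS}) gives $l^*(1-\pi)P_\emptyset(\ba)\le\sum_{S\ne\emptyset}p(S)P_S(\ba)$. Hence
\begin{equation}\label{point}
l^*(1-\pi)P_\emptyset(\ba)\le\sum_{S\neq\emptyset,N}p(S)P_S(\ba)+\min\{P_N(\ba),\,l^*P_\emptyset(\ba)\},
\end{equation}
the inequality being trivial when the minimum equals its second argument. For each agent,
\[
\sqrt{x_iy_i}+\sqrt{(1-x_i)(1-y_i)}\le\sqrt{1-\Delta_i^2}\le e^{-\Delta_i^2/2}.
\]
By Lemma \ref{L3}, the sum over $\ba$ of the minimum in (\ref{point}) is therefore at most
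\[
\sqrt{l^*}\sum_{\ba}\sqrt{P_N(\ba)P_\emptyset(\ba)}\le Ce^{-\kappa n/\log n}.
\]
Multiply (\ref{point}) by $q(\ba)$ and sum over $\ba$. Proposition \ref{P2} and (\ref{FB}) yield
\[
l^*(1-\pi)F_0\le\pi F_0\Big(1+\frac{C(\log n)^7}{n}\Big)+Ce^{-\kappa n/\log n}.
\]
Since $F_0\ge\varepsilon n^{-5}$, this contradicts (\ref{gap}). \qed

\section{Proof of Theorem 2: Lower Bounds}

For $\omega\le b$, define
\[
r(\omega)=\frac{1}{1-\Psi(\omega)+(b-\omega)/c},\qquad
\lambda(\omega)=\logit\Psi(\omega)-\logit\varepsilon,
\]
and $\Gamma(\omega)=\lambda(\omega)(\Psi(\omega)-\varepsilon)r(\omega)$. All three functions are positive and increasing. Every agent belongs to the active set $N$, so (\ref{cut2}) gives $r_i=r(\omega_i^*)$ for all $i$.

\begin{Lemma}\label{L4}
We have $\sum_i(y_i-\varepsilon)\le C\sqrt{n\log n}$ and
\begin{equation}\label{wit}
\sum_i\Gamma(\omega_i^*)\,g(\omega_i^*)\ge-\frac{Cn}{(\log n)^{3/2}}.
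\end{equation}
\end{Lemma}
\begin{proof}
The denominator of $r_i^0$ is at least $(1-\pi^*)H_0$. Its numerator involves only active sets $S\ne N$, and these satisfy $H(S)\le H_0$. Statement 4 of Lemma \ref{L2} gives $\sum_ir_i^0\le C\sqrt{n\log n}$. The first claim follows from (\ref{lin}).

The distribution $Q_N$ is proportional to $e^\Lambda Q_\emptyset$, and $\Lambda$ has nonnegative covariance with $e^\Lambda$. Hence $\E_{Q_N}\Lambda\ge\E_{Q_\emptyset}\Lambda$. By (\ref{marg}), this says that
\[
\sum_i\lambda_i\Big(x_i-y_i-x_i(1-x_i)d_i+y_i(1-y_i)\frac{D_i(\emptyset)}{H_0}\Big)\ge0.
\]
The $\lambda_i$ are positive and bounded. We make three changes to the left side.
\begin{enumerate}
\item Drop the last term in parentheses. By Lemma \ref{L2}, this lowers the sum by at most $C\sqrt{n\log n}$.
\item Replace $d_i$ by $r_i$. By Lemma \ref{L3}, this lowers the sum by at most $Cn/(\log n)^{3/2}$.
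\item Replace $y_i$ by $\varepsilon$, both in the parentheses and in $\lambda_i$. Each summand is uniformly Lipschitz in $y_i$, so by the first claim the sum changes by at most $C\sqrt{n\log n}$.
\end{enumerate}
We obtain
\[
\sum_i\lambda(\omega_i^*)\big(x_i-\varepsilon-x_i(1-x_i)r_i\big)\ge-\frac{Cn}{(\log n)^{3/2}}.
\]
Finally, $1/r_i=1-x_i+(b-\omega_i^*)/c$ implies
\[
x_i-\varepsilon-x_i(1-x_i)r_i=r_i\Big((x_i-\varepsilon)\frac{b-\omega_i^*}{c}-\varepsilon(1-x_i)\Big)=r_i(x_i-\varepsilon)g(\omega_i^*).\qedhere
\]
\end{proof}

\subsection{Case 1: $c>\bar c$}

The function $r(\omega)g(\omega)$ is continuous and negative on $(-\infty,b]$, and it tends to $-\infty$ as $\omega\to-\infty$. It is thus at most $-\kappa$. Since $\lambda(\omega)\ge4(\Psi(\omega)-\varepsilon)$, Lemma \ref{L3} gives
\[
\sum_i\Gamma(\omega_i^*)g(\omega_i^*)\le-\kappa\sum_i(x_i-\varepsilon)^2\le-\kappa\sum_i\Delta_i^2\le-\frac{\kappa n}{\log n}.
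\]
This contradicts (\ref{wit}). So no deterrent outcome exists for large $n$. Together with Proposition \ref{P1}, this proves Statement 1 of Theorem \ref{T2}.

\subsection{Case 2: $c<\bar c$}

\begin{Lemma}\label{L5}
If $c<\bar c$, every deterrent outcome satisfies $LF_0\ge(K-o(1))\sqrt{n/\log n}$.
\end{Lemma}
\begin{proof}
Since $g$ is concave and $\Gamma$ is positive and increasing, for all $\omega\le b$ we have
\[
\Gamma(\omega)g(\omega)\le|g'(\hat\omega)|\,\Gamma(\omega)(\hat\omega-\omega)\le|g'(\hat\omega)|\,\Gamma(\hat\omega)(\hat\omega-\omega).
\]
By (\ref{wit}),
\begin{equation}\label{avg}
\sum_i(\hat\omega-\omega_i^*)\ge-o(n).
\end{equation}

Let $v=\varepsilon(1-\varepsilon)$, $v_i=y_i(1-y_i)$, and $X=\sum_i(a_i-y_i)$. Lemma \ref{L4} gives $\sum_i|v_i-v|\le C\sqrt{n\log n}$. We bound $\E_\emptyset[qX]$ from both sides.

\emph{Lower bound.} Let $T$ be the tangent at $\hat\omega$ to the convex, decreasing function $1/(\delta\Phi)$. Then
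\[
\frac1{\Delta_i}\ge\frac{1}{\delta\Phi(\omega_i^*)}\ge T(\omega_i^*).
\]
By (\ref{avg}), $\sum_iT(\omega_i^*)\ge n/\hat\Delta-o(n)$. By Lemma \ref{L2}, $|T(\omega_i^*)|\le C\sqrt{\log n}$. Using (\ref{id2}) and (\ref{IC}),
\begin{equation}\label{low}
L\,\E_\emptyset[qX]=\sum_iv_iLD_i(\emptyset)\ge\sum_iv_iT(\omega_i^*)\ge(1-o(1))\frac{nv}{\hat\Delta}.
\end{equation}

\emph{Upper bound.} Statements 2 and 3 of Proposition \ref{P2} give
\[
F_0=\frac{LF_0}{n+LF_0+o(1)}\ge\frac{\kappa}{\sqrt{n\log n}},
\]
so $\log(1/F_0)\le(\frac12+o(1))\log n$. For $\tau>0$ and $z\le1$, we have $e^{\tau z}\le1+\tau z+(e^\tau-1-\tau)z^2$. Hence $\log\E_\emptyset e^{\tau X}\le(e^\tau-1-\tau)\sum_iv_i$. Jensen's inequality under the distribution $qP_\emptyset/F_0$ yields
\[
\tau\,\frac{\E_\emptyset[qX]}{F_0}\le\log\frac{\E_\emptyset[qe^{\tau X}]}{F_0}\le\log\frac1{F_0}+(e^\tau-1-\tau)\sum_iv_i.
\]
Taking $\tau=\sqrt{\log n/(nv)}$, we get $\E_\emptyset[qX]\le(1+o(1))F_0\sqrt{nv\log n}$. Combining this with (\ref{low}) proves the lemma.
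\end{proof}

Let $z=LF_0/n$. Inequality (\ref{mlow}) gives $\pi\ge\pi^*z/(1-\pi^*+z)$, which is increasing in $z$. By Lemma \ref{L5}, every deterrent outcome satisfies
\begin{equation}\label{pilow}
\pi\ge\frac{l^*K-o(1)}{\sqrt{n\log n}}.
\end{equation}
Outcomes that meet (\ref{AS}) but are not deterrent satisfy this trivially. This is the lower bound in Statement 2. Appendix D shows that it is attained.

For Statement 3, take a sequence with $\pi=(l^*K+o(1))/\sqrt{n\log n}$. Its outcomes are eventually deterrent. Inequality (\ref{mlow}) and Lemma \ref{L5} force
\[
LF_0=(K+o(1))\sqrt{n/\log n}\qquad\text{and}\qquad m=(1-o(1))n\pi.
\]
By Proposition \ref{P2}, $L=n+LF_0+o(1)$ and $m\le np(N)+|B|+o(1)$. Since $|B|=o(n\pi)$, it follows that $p(N)/\pi\to1$.

\section{Proof of Theorem 2: Construction}

Let $c<\bar c$ and $v=\varepsilon(1-\varepsilon)$, and fix $\zeta>0$. In this appendix, asymptotic statements are for fixed $\zeta$. Let $\beta_j(\psi)=\Pr(\mathrm{Bin}(n-1,\psi)=j)$.

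\paragraph{The Quota:} Let $t$ be the largest integer such that $\beta_{t-1}(\varepsilon)\ge(1+\zeta)/(n\hat\Delta)$. By the de Moivre--Laplace theorem, $\beta_j(\varepsilon)$ is of exact order $n^{-1/2}\exp(-(j-n\varepsilon)^2/(2nv))$, uniformly for $|j-n\varepsilon|\le n^{3/5}$. It also decreases beyond the mode. Hence
\begin{equation}\label{t}
t=n\varepsilon+(1+o(1))\sqrt{nv\log n},\qquad\beta_{t-1}(\varepsilon)=\frac{1+\zeta+o(1)}{n\hat\Delta},
\end{equation}
where the second equality uses $\beta_t(\varepsilon)/\beta_{t-1}(\varepsilon)\to1$. Set $q(\ba)=\mathbf 1\{\sum_ia_i\ge t\}$.

\paragraph{The Agents' Incentives:} Suppose that $p$ has support $\{\emptyset,N\}$ and that agents use common cutoffs. Each agent then knows $S$. If the others accuse at rate $\psi$, the ratio in (\ref{cut}) is the continuous function
\[
A_n(\psi)=\sum_{j\le t-2}\frac{\beta_j(\psi)}{\beta_{t-1}(\psi)}.
\]
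We need cutoffs such that
\begin{equation}\label{fp}
\omega^*=b-cA_n(\Psi(\omega^*)),\qquad\omega^{**}=-cA_n(\Psi(\omega^{**})).
\end{equation}

Fix $\psi>\varepsilon$. The ratio $\beta_{j-1}(\psi)/\beta_j(\psi)=j(1-\psi)/((n-j)\psi)$ increases in $j$. At $j=t-k$, for any fixed $k$, it converges to $\xi=\varepsilon(1-\psi)/((1-\varepsilon)\psi)<1$. By dominated convergence,
\[
A_n(\psi)\to\frac{\xi}{1-\xi}=\frac{\varepsilon(1-\psi)}{\psi-\varepsilon}.
\]
Thus $(b-\omega)/c-A_n(\Psi(\omega))$ converges pointwise to $g(\omega)$. Since $g$ changes sign at $\hat\omega$, the first equation in (\ref{fp}) has solutions $\omega^*\to\hat\omega$.

For $\omega\le-n^{1/4}$, we have $\Psi(\omega)-\varepsilon\le e^{-\kappa\sqrt n}$. Replacing $\varepsilon$ by $\Psi(\omega)$ then changes any probability concerning at most $n$ reports by at most $ne^{-\kappa\sqrt n}$. By (\ref{t}), $A_n(\Psi(\omega))$ is of exact order $n$, uniformly on this half-line. So $\omega+cA_n(\Psi(\omega))$ is positive at $\omega=-n^{1/4}$ and negative for $\omega$ low enough. The second equation therefore has a solution $\omega^{**}\le-n^{1/4}$.

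Let $x=\Psi(\omega^*)$, $y=\Psi(\omega^{**})$, and $\Delta=x-y$. Then $\Delta\to\hat\Delta$.

\paragraph{The Principal's Incentives:} Let $F_k$ be the probability of conviction after $k$ offenses, and set $L=n/(F_n-F_0)\ge n$. We must show that $L(F_k-F_0)\ge k$ for all $k$. Let $f_k=F_{k+1}-F_k$. By (\ref{t}),
\[
Lf_0\ge n\Delta\beta_{t-1}(y)\to1+\zeta>1.
\]

The sequence $f_k$ is single-peaked, a property also used in Online Appendix H.1 of PS. To verify it, let $Y_k$ be the sum of independent $\mathrm{Bin}(k,x)$ and $\mathrm{Bin}(n-2-k,y)$ variables. Then
\[
f_{k+1}-f_k=\Delta^2\big(\Pr(Y_k=t-2)-\Pr(Y_k=t-1)\big).
\]
Passing from $Y_k$ to $Y_{k+1}$ raises the mean $\psi$ of one Bernoulli summand from $y$ to $x$. The other summands have a sum whose distribution $(z_j)$ is log-concave. The ratio of the probabilities of $t-1$ and $t-2$ is
\[
\frac{\psi z_{t-2}+(1-\psi)z_{t-1}}{\psi z_{t-3}+(1-\psi)z_{t-2}},
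\]
which is nondecreasing in $\psi$ because $z_{t-2}^2\ge z_{t-1}z_{t-3}$. Hence $f_{k+1}-f_k$ changes sign at most once, and only from nonnegative to negative.

The numbers $Lf_k-1$, for $0\le k<n$, are therefore first nonnegative and then negative, and they sum to zero. All their partial sums are nonnegative. So both $\emptyset$ and $N$ are best replies.

\paragraph{The Probability of Offense:} Since $x\to\varepsilon+\hat\Delta$ and $t/n\to\varepsilon$, we have $F_n\to1$. Next, $\Pr(\mathrm{Bin}(n,\varepsilon)=t)=(n\varepsilon/t)\beta_{t-1}(\varepsilon)$. From $t$ onward, the ratio of consecutive probabilities of this binomial is at most
\[
\frac{(n-t)\varepsilon}{(t+1)(1-\varepsilon)}=1-(1+o(1))\sqrt{\frac{\log n}{nv}}.
\]
Summing the geometric series and replacing $\varepsilon$ by $y$ gives
\[
F_0\le\frac{(1+\zeta+o(1))K}{\sqrt{n\log n}}.
\]
Let the principal choose $N$ with probability $\pi=l^*F_0/(F_n+l^*F_0)$ and $\emptyset$ otherwise. This is an outcome, it meets (\ref{AS}) with equality, and
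\[
\pi\le\frac{(1+\zeta+o(1))\,l^*K}{\sqrt{n\log n}}.
\]
Letting $\zeta$ tend to zero slowly enough with $n$ completes the proof. \qed

\section{Proofs of Theorem 3 and Proposition 1}

\paragraph{Theorem 3:} An outcome that meets (\ref{AS}) with $\pi\le\pi^*-\eta$ is deterrent for large $n$. By (\ref{mlow}), $m\ge\eta LF_0$. The first bound then follows from Proposition \ref{P2}.

Now let $c<\bar c$. If $B\ne\emptyset$, (\ref{Bne}) gives $m\ge\eta\varepsilon n/(\log n)^2$, which exceeds the second bound for large $n$. If $B=\emptyset$, Proposition \ref{P2} gives $m\ge np(N)\ge n\pi-o(1)$, and the second bound follows from (\ref{pilow}). The outcomes of Appendix D have $m=n\pi$, so they attain it.

For Statement 2, fix $\eta>0$. For large $n$, every outcome that meets (\ref{AS}) has either $m\ge\pi>\pi^*-\eta$ or, by Statement 1, $m\ge1$. Proposition \ref{P1} provides outcomes with $m<\pi^*$. \qed

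\paragraph{Proposition 1:} Let $q(1,\dots,1)=\bar q$ and $q=0$ elsewhere. Let $p$ assign probability $\pi/n$ to each singleton and $1-\pi$ to $\emptyset$. Given cutoffs $\omega^*\ge\omega^{**}$, set
\[
x=\Psi(\omega^*),\quad y=\Psi(\omega^{**}),\quad R=\frac xy,\quad\pi=\frac{l^*}{l^*+R},\quad J=1+(R-1)\frac{(n-1)\pi}{n-\pi}.
\]
By (\ref{cut}), the agents best respond if
\[
b+c-\omega^*=\frac{c}{\bar q\,y^{n-1}}=(c-\omega^{**})J.
\]
Fix $\omega^{**}<0$. The leftmost expression exceeds the rightmost at $\omega^*=\omega^{**}$ and falls short of it at $\omega^*=\omega^{**}+b$. They are equal at some $\omega^*$ strictly in between. This determines $\bar q$, which lies in $(0,1)$ if $\omega^{**}$ is low enough, because $y\ge\varepsilon$.

Set $L=1/(\bar q\,y^{n-1}(x-y))$. Committing $k$ offenses raises the expected punishment by $(R^k-1)/(R-1)\ge k$, with equality for $k\in\{0,1\}$. So the principal best responds. The posterior probability of guilt is $\pi^*$ after $n$ accusations and lower after any other profile, so the rule obeys APP. Finally, $R>1$ gives $m=\pi<\pi^*$. \qed

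\end{document}
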